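# Nonparametric estimation of a reflected jump diffusion from its integral: the exact range of sampling steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary diffusion $V$ on $[0,1]$, with reflecting barriers and compound Poisson jumps, is observed only through
$$X_t=\int_0^tV_s\,ds$$
at $n$ times spaced $\Delta_n$ apart. The coefficients and the Lévy measure are unknown. We assume that the coefficients and the derivative of the volatility are Lipschitz, and that the volatility and the jump coefficient are positive. We prove that the drift can be estimated consistently if and only if $n\Delta_n\to\infty$ and $\Delta_n\le n^{o(1)}$. One adaptive estimator of the drift and the volatility is consistent throughout this range. In the same model, direct observation of $V$ allows consistency only if $\Delta_n=o(\log n)$. The proof rests on a uniqueness theorem: the single function $\lambda\mapsto\lim_t t^{-1}\log\mathbb Ee^{\lambda X_t}$ determines the drift, the volatility and the jump intensity.

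**Mathematics Subject Classification.** 62M05, 62G20, 60F10, 34A55.

*Keywords and phrases:* Integrated jump diffusion, drift estimation, low-frequency data, cumulants, inverse spectral problem.

## 1. Introduction

We study the system
$$
\begin{aligned}
dX_t&=V_t\,dt,\qquad X_0=0,\\
dV_t&=b(V_t)\,dt+\sigma(V_t)\,dW_t+\xi(V_{t-})\,dL_t+dU_t .
\end{aligned}\tag{1.1}
$$
Here $W$ is a Brownian motion and $L$ is an independent compound Poisson process with Lévy measure $\nu$. The term $U$ is the Skorokhod reflection that keeps $V$ in $[0,1]$. In particular, a jump of $L$ of size $z$ moves $V$ from $x$ to $[x+\xi(x)z]$, where $[\cdot]$ is the projection onto $[0,1]$.

The data are $X_\Delta,\dots,X_{n\Delta}$, with $\Delta=\Delta_n$, and none of $b,\sigma,\xi,\nu$ is known. Our aim is to determine all sampling schemes for which $b$ can be recovered.

**Remark 1.1.** System (1.1) is the reflected, finite-activity version of the model of Funke and Schmisser [8]. Reflecting barriers are the usual setting for nonparametric inference at low frequency [11, 16]. We do not compensate $L$, so $b$ is the drift between jumps. For centred $L$, this agrees with the convention of [8].

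Integrated data arise when a position is recorded instead of a velocity, or when each measurement is an average over a window, as in ice cores. Parametric methods were developed by Gloter [9] and by Ditlevsen and Sørensen [4]. Nonparametric estimators are due to Nicolau [17] and Comte *et al.* [3] for diffusions, and to Funke and Schmisser [8] for jump diffusions. These nonparametric methods substitute local averages for values of $V$ and require $\Delta\to0$. For instance, the risk bound of [8] contains a term of order $\Delta$.

When $V$ itself is observed, a fixed step suffices for reflected diffusions; see Gobet *et al.* [11] and Nickl and Söhl [16]. Their arguments use the Markov property of the sample, which integration destroys. Steps tending to infinity were studied for compound Poisson processes by Duval and Hoffmann [6] and Duval [5]. We know of no published nonparametric consistency theorem for the coefficients of an integrated diffusion whose step does not tend to zero.

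Under Assumptions A1 and A2 below, we show in Theorem 5.2 that consistent estimation of $b$ is possible exactly when
$$
n\Delta_n\to\infty\qquad\text{and}\qquad\frac{\log^+\Delta_n}{\log n}\to0. \tag{1.2}
$$
Thus high frequency is unnecessary, and the step may even grow faster than every power of $\log n$. Direct observations of $V$ fail once the step is of order $\log n$. At such steps, observing the integral is better than observing the process.

The information that survives long windows lies in the cumulants of $X_t$, whose growth rates are the Taylor coefficients of
$$
\Lambda(\lambda)=\lim_{t\to\infty}t^{-1}\log\mathbb Ee^{\lambda X_t}.
$$
It is well known that $\Lambda$ is a principal eigenvalue and governs the large deviations of $X_t/t$. For reflected processes, see Glynn and Wang [10] and Popovic and Zoroddu [19]. Theorem 3.1 solves the inverse problem in our model: $\Lambda$ determines both functions $b$ and $\sigma$, although the jump mechanism is unknown.

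The proof continues the principal eigenvalue analytically in $\lambda$. Its growth, of order $|\lambda|^{2/3}$, is incompatible with its being algebraic, so the continuation reaches infinitely many higher eigenvalues. At high energy the jumps average out, and the coefficients can be read off.

That continuation in a coupling constant connects energy levels goes back to Bender and Wu [1]. Recovering a Schrödinger potential from a ground-state energy curve is the "geometric spectral inversion" of Hall [12], where the parameter multiplies the unknown potential. Our lower bound uses cumulant matching, which Duval [5] used for independent increments.

## 2. Assumptions

**A1.**

i) The functions $b$, $\sigma$, $\sigma'$ and $\xi$ are Lipschitz on $[0,1]$.

ii) The functions $\sigma$ and $\xi$ are strictly positive.

iii) The intensity $\rho=\nu(\mathbb R)$ is finite, possibly zero, and $\nu(\{0\})=0$.

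**A2.** The process $V$ starts from its invariant law $\pi$.

Existence and uniqueness of $\pi$ are proved in Section 6.1. The measure $\nu$ needs neither moments nor a density.

Let $\Theta$ be the set of all $\vartheta=(b,\sigma,\xi,\nu)$ satisfying A1. For $M\in\mathbb N$, let $\Theta_M$ be the subset on which $\sigma,\xi\ge1/M$, $\rho\le M$, and the sup norms and Lipschitz constants in A1,i) are at most $M$. Then $\Theta=\bigcup_M\Theta_M$. A tilde marks objects belonging to a second parameter $\tilde\vartheta$.

Put $a=\sigma^2/2$. The generator of $V$ on $C[0,1]$ is $\mathcal A=\mathcal A_0+J-\rho$, where
$$
\mathcal A_0f=af''+bf',\qquad Jf(x)=\int f([x+\xi(x)z])\,\nu(dz).
$$
Its domain is $\{f\in C^2:f'(0)=f'(1)=0\}$; see [7, Ch. 8] for $\mathcal A_0$. The operator $\mathcal A+\lambda x$ generates the semigroup
$$
T^t_\lambda f(x)=\mathbb E_x\big(e^{\lambda X_t}f(V_t)\big).
$$
Operator norms refer to $C[0,1]$, except in Section 6.3. We write $\vartheta_k\to\vartheta$ if $b_k\to b$, $\sigma_k\to\sigma$ and $\mathcal A_kf\to\mathcal Af$ uniformly, for every $f$ in the domain.

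**Proposition 2.1.** *For each $M$ there are $\lambda_0,\gamma,c,C>0$ such that the following holds on $\Theta_M$.*

a) *The function $\Lambda$ is real-analytic on $\mathbb R$, and $\Lambda(\lambda)$ is an eigenvalue of $\mathcal A+\lambda x$.*

b) *For complex $|\lambda|\le\lambda_0$, $\Lambda$ is holomorphic and $|\Lambda|\le\gamma/4$. There is a holomorphic family of rank-one projections $\Pi_\lambda$, with $\Pi_0f=\pi(f)1$, such that*
$$
\|\Pi_\lambda-\Pi_0\|\le1/4,\qquad\|T_\lambda^t-e^{t\Lambda(\lambda)}\Pi_\lambda\|\le Ce^{-\gamma t}.
$$

c) *Every sequence in $\Theta_M$ has a subsequence converging in $\Theta_M$. Along convergent sequences, the Taylor coefficients at the origin of $\Lambda$ and of*
$$
G(\lambda,\lambda')=\pi(\Pi_\lambda\Pi_{\lambda'}1)
$$
*converge to those of the limit.*

d) *For real $|\omega|\le\lambda_0$, we have $\operatorname{Re}\Lambda(i\omega)\le-c\omega^2$.*

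The lower bound also needs control of large frequencies.

**Lemma 2.2.** *For each $M$ and $\omega_*>0$ there are $c,t_0>0$ such that, on $\Theta_M$,*
$$
\|T^t_{i\omega}\|\le(2+|\omega|)^{-ct}\qquad\text{for real }|\omega|\ge\omega_*\text{ and }t\ge t_0 .
$$

## 3. Identification from the cumulants

Let $\kappa_r(\vartheta)=\Lambda^{(r)}(0)$ for $r\ge1$. By Proposition 2.1 b), the function $\log\mathbb Ee^{\lambda X_t}-t\Lambda(\lambda)$ is holomorphic and bounded on $|\lambda|\le\lambda_0$, uniformly over $\Theta_M$ and large $t$. Cauchy's inequalities give, for such $t$,
$$
\big|t^{-1}\operatorname{cum}_r(X_t)-\kappa_r(\vartheta)\big|\le C\,r!\,\lambda_0^{-r}/t. \tag{3.1}
$$

**Theorem 3.1.** *Let $\vartheta,\tilde\vartheta\in\Theta$. If $\kappa_r(\vartheta)=\kappa_r(\tilde\vartheta)$ for all $r\ge1$, then*
$$
b=\tilde b,\qquad\sigma=\tilde\sigma,\qquad\rho=\tilde\rho .
$$

In particular, the large deviation rate function of $X_t/t$ determines $(b,\sigma,\rho)$. So do the marginal laws of $X_{t_k}$ along any sequence $t_k\to\infty$. The theorem makes no claim about $\xi$ or the jump size distribution.

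**Remark 3.2.** Theorem 3.1 fails on the real line. For $dV_t=-\theta V_t\,dt+\sigma\,dW_t$, one has $\Lambda(\lambda)=\sigma^2\lambda^2/(2\theta^2)$, which determines only $\sigma/\theta$. We do not know whether (1.2) is the right condition on the line, or for jumps of infinite activity.

## 4. Estimation of the drift and the volatility

Assume $n\Delta\ge3$. We group the observations into $m$ blocks of length $\tau$, where
$$
\tau=\Delta\left\lceil\frac{\log(n\Delta)}{\Delta}\right\rceil,\qquad m=\left\lfloor\frac{n\Delta}\tau\right\rfloor .
$$
Put $Y_j=X_{j\tau}-X_{(j-1)\tau}$ for $j\le m$. Let $\hat\kappa_r$ be $\tau^{-1}$ times the $r$-th cumulant of the empirical distribution of $Y_1,\dots,Y_m$. Define
$$
d(\kappa,\kappa')=\sum_{r\ge1}e^{-r^2}\min(1,|\kappa_r-\kappa_r'|),\qquad
r_n=\frac{\log m}{2\log\tau},\qquad
\varepsilon_n^2=\frac1\tau+e^{-r_n}.
$$

For each $M$, fix a countable set $\Theta_M^0\subset\Theta_M$ whose image under $\kappa$ is $d$-dense in $\kappa(\Theta_M)$. Enumerate the pairs $(M,\vartheta)$ with $\vartheta\in\Theta_M^0$. Let $(\hat M,\hat\vartheta)$ be the first pair at which the penalized contrast
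$$
d(\hat\kappa,\kappa(\vartheta))+M\varepsilon_n
$$
is within $\varepsilon_n$ of its infimum. Our estimators $\hat b$ and $\hat\sigma$ are the first two components of $\hat\vartheta$. They use no prior bound on the coefficients.

**Theorem 4.1.** *Assume A1 and A2. For each $M$ there are a constant $C_M$ and a function $\eta_M$, with $\eta_M(\varepsilon)\to0$ as $\varepsilon\to0$, such that whenever $n\Delta\ge3$,*
$$
\sup_{\vartheta\in\Theta_M}\mathbb P_\vartheta\Big(\|\hat b-b\|_\infty+\|\hat\sigma-\sigma\|_\infty>\eta_M(\varepsilon_n)\Big)\le C_M\varepsilon_n .
$$
*Under (1.2), $\varepsilon_n\to0$.*

**Remark 4.2.** If $n=\lceil\Delta^A\rceil$ and $\Delta$ is large, then $\varepsilon_n^2\le\Delta^{-1}+e^{-A/2}$. Hence any prescribed accuracy on $\Theta_M$ is reached with a number of observations polynomial in $\Delta$. The function $\eta_M$ comes from a compactness argument, so we obtain no explicit rate. Nor do we claim that the estimator is computationally practical.

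## 5. Lower bounds and the range of sampling steps

Let $\mathbb P^{n,\Delta}_\vartheta$ be the law of the data. In the next result the two models differ only in their drifts.

**Theorem 5.1.** *Assume A2 and let $(b_0,\sigma,\xi,\nu)\in\Theta_M$. There are $c,C>0$, depending only on $M$, with the following property. For each integer $K\ge1$, there are $\vartheta=(b,\sigma,\xi,\nu)$ and $\tilde\vartheta=(\tilde b,\sigma,\xi,\nu)$ in $\Theta_{M+1}$ such that $\|b-\tilde b\|_\infty\ge cK^{-2}$ and*
$$
\big\|\mathbb P^{n,\Delta}_\vartheta-\mathbb P^{n,\Delta}_{\tilde\vartheta}\big\|_{TV}\le n\Delta^3\Big(\frac{CK}{\Delta}\Big)^{K/2}\qquad\text{for all }n\ge1,\ \Delta\ge CK .
$$

Suppose that $\Delta$ is large and $\Delta\ge(\log n)^2$, and take $K=\lceil16+4\log n/\log\Delta\rceil$. Then $CK\le\sqrt\Delta$, and the right-hand side is at most $1/\Delta$. The minimax sup-norm error for $b$ on $\Theta_{M+1}$ is therefore at least a constant times $(1+\log n/\log\Delta)^{-2}$.

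We can now state the main statistical result.

**Theorem 5.2.** *Assume A1 and A2. For any positive sequence $(\Delta_n)$, the following are equivalent.*

i) *Some estimator of $b$ converges in probability in $L^2[0,1]$ at every $\vartheta\in\Theta$.*

ii) *The estimator $(\hat b,\hat\sigma)$ converges in probability in sup norm, uniformly on every $\Theta_M$.*

iii) *Condition (1.2) holds.*

**Remark 5.3** (Direct observations). Suppose that $V_\Delta,\dots,V_{n\Delta}$ are observed instead, and that $\Delta_n\ge\epsilon\log n$ along a subsequence. Take $\nu=0$ and $b\ne0$.

The coefficients $(sb,\sqrt s\,\sigma)$ describe the process $(V_{st})$, whose invariant law $\pi$ does not depend on $s$. By Proposition 2.1 b), its sample is within $Cne^{-\gamma s\Delta_n}$ of $\pi^{\otimes n}$ in total variation. For $s>1/(\gamma\epsilon)$, the drifts $sb$ and $2sb$ are thus asymptotically indistinguishable. Hence i) requires $\Delta_n=o(\log n)$ for direct observations. They lose the time scale of $V$, which the integral retains.

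## 6. Proofs

### 6.1. Proof of Proposition 2.1

a) For real $\lambda$ and $z>|\lambda|$, the resolvent $(z-\mathcal A-\lambda x)^{-1}$ is compact. It maps nonzero nonnegative functions to strictly positive ones. By the Krein–Rutman theorem, $\mathcal A+\lambda x$ has an algebraically simple eigenvalue with a strictly positive eigenfunction. Comparing this eigenfunction with constants identifies the eigenvalue with $\Lambda(\lambda)$. Since $0\le X_t\le t$, the function $\Lambda$ is Lipschitz. As a continuous simple eigenvalue, it is analytic [14, Ch. VII].

b) Without jumps, the mean hitting time of $0$ solves $\mathcal A_0f=-1$, $f(0)=f'(1)=0$. It is therefore bounded by some $t_1$ depending only on $M$. Two independent continuous copies meet no later than the time at which the upper one hits $0$. Hence two copies of $V$ meet by time $2t_1$ with probability at least $\frac12e^{-4Mt_1}$. This yields a unique invariant law $\pi$, which has full support, and the bound $\|T_0^t-\Pi_0\|\le Ce^{-ct}$.

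We now use the standard perturbation argument [13]. Choose $t_0$ with $\|T_0^{t_0}-\Pi_0\|\le1/8$, and note that $\|T^{t_0}_\lambda-T_0^{t_0}\|\le e^{|\lambda|t_0}-1$. For small $\lambda$, the resolvent of $T_\lambda^{t_0}$ is uniformly bounded on the circles $|z|=1/2$ and $|z-1|=1/4$. The second circle defines a rank-one Riesz projection $\Pi_\lambda$, and the first gives $\|T_\lambda^{kt_0}(1-\Pi_\lambda)\|\le C2^{-k}$.

The projection commutes with the semigroup, so $\phi_\lambda=\Pi_\lambda1/\pi(\Pi_\lambda1)$ is an eigenfunction of $\mathcal A+\lambda x$. Integration against $\pi$ shows that its eigenvalue is $\lambda\pi(x\phi_\lambda)$. For real $\lambda$, this is $\Lambda(\lambda)$. Decreasing $\lambda_0$ gives b), and we may take $\gamma\le1$.

c) Replacing $\nu$ by its image under truncation to $[-M,M]$ does not change the process. Given a sequence, extract a subsequence along which $b,\sigma,\sigma',\xi$ converge uniformly and $\nu$ converges weakly. An atom of the limit at $0$ does not affect the generator and can be removed. By equicontinuity, $\mathcal A_kf\to\mathcal Af$ uniformly.

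Along any convergent sequence, the Trotter–Kato theorem [7, Ch. 1] gives strong convergence of each $T_\lambda^t$. By b), uniformly on $\Theta_M$,
$$
e^{\Lambda(\lambda)}=\lim_{t\to\infty}\frac{T_\lambda^{t+1}1(0)}{T_\lambda^t1(0)},\qquad
G(\lambda,\lambda')=\lim_{t\to\infty}e^{-t\Lambda(\lambda)-t\Lambda(\lambda')}\,T_0^tT_\lambda^tT_{\lambda'}^t1(0).
$$
So $\Lambda$ and $G$ converge pointwise and boundedly. Cauchy's formula gives the convergence of their coefficients.

d) The function $F=\partial_\lambda\phi_\lambda|_{\lambda=0}$ satisfies $\pi(F)=0$ and $\mathcal AF=\pi(x)-x$. It is therefore not constant, and
$$
\Lambda''(0)=2\pi(xF)=\pi\big(\mathcal A(F^2)-2F\mathcal AF\big)\ge\pi(\sigma^2F'^2)>0 .
$$
By c), this quantity is bounded below on $\Theta_M$. Taylor's formula gives d), after decreasing $\lambda_0$ again. ∎

### 6.2. Proof of Lemma 2.2

We use the following result of Wei [20, Thm. 1.3]. If $H$ is m-accretive on a Hilbert space and $\|(H-i\zeta)f\|\ge\Psi\|f\|$ for all real $\zeta$ and all $f$ in its domain, then $\|e^{-tH}\|\le e^{\pi/2-t\Psi}$.

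The operator $\mathcal A_0$ is self-adjoint and nonpositive in $L^2(\mu\,dx)$, where $\mu=a^{-1}\exp\int_0^xb/a$ is bounded above and below. Let $\|f\|_2=1$ in this space, let $x_0\in\mathbb R$, and put
$$
g=(\mathcal A_0+i\omega(x-x_0))f,\qquad\eta=\|g\|_2 .
$$
The real part of $\langle g,f\rangle$ gives $\|f'\|_2^2\le C\eta$. Hence $\|f\|_\infty^2\le C(1+\eta^{1/2})$.

Let $\chi$ be $(x-x_0)/\delta$ truncated to $[-1,1]$. The imaginary part of $\langle g,\chi f\rangle$ gives
$$
|\omega|\,\delta\int_{|x-x_0|\ge\delta}|f|^2\mu\,dx\le\eta+C\eta^{1/2}/\delta .
$$
Adding the mass of the remaining interval, we get
$$
1\le C\delta(1+\eta^{1/2})+\frac{\eta+C\eta^{1/2}/\delta}{|\omega|\delta}.
$$
Take $\delta=\epsilon|\omega|^{-1/3}$. If $\eta\le\epsilon^6|\omega|^{2/3}$, the right-hand side is $O(\epsilon)$ uniformly in $|\omega|\ge\omega_*$. This is impossible for small $\epsilon$, so $\eta\ge c|\omega|^{2/3}$.

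Let $Q_\omega^s=e^{s(\mathcal A_0+i\omega x)}$. Then $|Q_\omega^sf|\le Q_0^s|f|$. The spectral theorem and the inequality $\|f\|_\infty^2\le C\|f\|_2\|f\|_{H^1}$ give $\|Q_0^s\|_{2\to\infty}\le C(1+s^{-1/4})$. Together with Wei's theorem, this yields, in sup norm,
$$
\|Q^s_\omega\|\le\min\big(1,\ C(1+s^{-1/4})e^{-cs|\omega|^{2/3}}\big).
$$

Choose $t_0\ge1$ with $\|Q_\omega^{t_0}\|\le1/2$ for all $|\omega|\ge\omega_*$. Condition on the times of the $\mathcal N$ jumps in $[0,t_0]$. Then $T^{t_0}_{i\omega}$ is an average of products of operators $Q^s_\omega$ and Markov kernels. In each product, one $s$ is at least $t_0/(\mathcal N+1)$. Therefore
$$
\|T_{i\omega}^{t_0}\|\le\min\Big(1-\tfrac12e^{-Mt_0},\ C\,\mathbb E(\mathcal N+1)^2/|\omega|\Big)\le(2+|\omega|)^{-c}.
$$
The semigroup property completes the proof. ∎

### 6.3. Proof of Theorem 3.1

In this subsection constants may depend on the two models.

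Put $y=\int_0^xa^{-1/2}$, which ranges over an interval $[0,\ell]$, and write $x(y)$ for the inverse map. Regard
$$
\beta=\frac{b-a'/2}{2\sqrt a}
$$
as a function of $y$; it is Lipschitz. Let $w=\exp\int_0^y\beta$. The substitution $u=wf$ turns $-\mathcal A+\lambda x$ into
$$
H(\lambda)=H_0(\lambda)-\mathcal J,\qquad H_0(\lambda)=-\partial_y^2+q+\lambda x(y).
$$
Here $q=\partial_y\beta+\beta^2+\rho\in L^\infty$ and $\mathcal Ju=wJ(u/w)$. The boundary conditions are $u'=\beta u$ at $0$ and at $\ell$.

We work in $L^2(0,\ell)$, with norm $\|\cdot\|$. We have
$$
\|\mathcal Ju\|\le C\|u\|_\infty\le C\|u\|^{1/2}\|u\|_{H^1}^{1/2}. \tag{6.1}
$$
Thus $H(\lambda)$, $\lambda\in\mathbb C$, is a holomorphic family with fixed domain and compact resolvent.

For real $\lambda$, the operator $H_0(\lambda)$ is self-adjoint, with form
$$
\mathfrak h_\lambda(u,v)=\int_0^\ell\big(u'\bar v'+(q+\lambda x)u\bar v\big)\,dy+\beta(0)u(0)\bar v(0)-\beta(\ell)u(\ell)\bar v(\ell).
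$$
Denote its eigenvalues by $e_0(\lambda)<e_1(\lambda)<\cdots$, and put $e_N=e_N(0)$. Let $u_N$ be the corresponding normalized eigenfunctions, with $u_N(0)>0$. Since $H_0(0)w=\rho w$ and $w>0$, we have $e_0=\rho$.

By Proposition 2.1 a), $\mathcal E(\lambda)=-\Lambda(-\lambda)$ is an eigenvalue of $H(\lambda)$ for real $\lambda$.

**Lemma 6.1.** *The real parts of the eigenvalues of $H(\lambda)$ are bounded below, uniformly in $\lambda\ge0$. Moreover, there is a universal constant $\alpha>0$ such that*
$$
\mathcal E(\lambda)\sim\alpha\,a(0)^{1/3}\lambda^{2/3}\qquad(\lambda\to+\infty).
$$

*Proof.* Let $H(\lambda)u=Eu$ with $\|u\|=1$ and $\lambda\ge0$. Put $h=\mathfrak h_\lambda(u,u)$, so that $h\ge e_0(\lambda)\ge0$. By (6.1),
$$
\operatorname{Re}E\ge h-C(1+h)^{1/4}.
$$
This proves the first claim. It also gives $\mathcal E(\lambda)\ge(1-o(1))e_0(\lambda)$, provided $e_0(\lambda)\to\infty$. Conversely, restricting $\mathbb Ee^{-\lambda X_t}$ to paths without jumps gives $\mathcal E(\lambda)\le e_0(\lambda)$.

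It remains to estimate $e_0(\lambda)$. The terms of $\mathfrak h_\lambda$ involving $q$ and $\beta$ are bounded by $\epsilon\|u'\|^2+C_\epsilon\|u\|^2$, so they do not affect the leading order. Rescale by $y=\lambda^{-1/3}\zeta$. The potential $\lambda^{1/3}x(\lambda^{-1/3}\zeta)$ is at least $c\zeta$ and converges locally uniformly to $\sqrt{a(0)}\,\zeta$. By the min–max principle, $\lambda^{-2/3}e_0(\lambda)$ converges to the lowest Neumann eigenvalue of $-\partial_\zeta^2+\sqrt{a(0)}\,\zeta$ on the half-line. By scaling, this equals $\alpha\,a(0)^{1/3}$. ∎

We next recall the Liouville–Green approximation [18, Ch. 6]. For $|s|\le1/2$, put
$$
p_s(y)=\sqrt{1-sx(y)},\qquad A(s)=\int_0^\ell p_s\,dy=\int_0^1\sqrt{\frac{1-sx}{a(x)}}\,dx .
$$
Suppose that $-u''+q_*u=k^2p_s^2u$, with $q_*$ bounded, $u(0)=1$ and $u'(0)=\beta(0)$. In the variables $\zeta=\int_0^yp_s$ and $v=p_s^{1/2}u$, this is a Schrödinger equation with bounded potential and energy $k^2$. Variation of constants gives, uniformly in $s$,
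$$
v=\cos k\zeta+O(1/k),\qquad\partial_\zeta v=-k\sin k\zeta+O(1). \tag{6.2}
$$
If $u$ also satisfies the boundary condition at $\ell$ and has $N$ zeros, it follows that $kA(s)=\pi N+O(1/k)$.

Put $\Phi(E,\lambda)=\int_0^\ell\sqrt{E-\lambda x(y)}\,dy$. For large $N$ and $|\lambda|\le e_N(\lambda)/2$, we obtain
$$
\Phi(e_N(\lambda),\lambda)=\pi N+O(1/N),\qquad\|u_N\|_\infty\le C. \tag{6.3}
$$
In particular, $e_N\sim(\pi N/\ell)^2$. Since $|e_N(\lambda)-e_N|\le|\lambda|$, formula (6.3) applies to the indices $N-1$, $N$ and $N+1$ whenever $|\lambda|\le e_N/4$. In this range $\partial_E\Phi\asymp1/N$. The gaps on both sides of $e_N(\lambda)$ are therefore of order $N$.

**Lemma 6.2.** a) *For large $N$ and real $|\lambda|\le e_N/4$, the operator $H(\lambda)$ has a simple eigenvalue $E_N(\lambda)$, analytic in $\lambda$, which satisfies uniformly*
$$
E_N(\lambda)=e_N(\lambda)-\langle\mathcal Ju_N,u_N\rangle+O(N^{-1/2}). \tag{6.4}
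$$

b) *There are $C_1,C_2$ such that, for $R\ge1$ and $N\ge C_1R$, the function $E_N$ extends holomorphically to $|\lambda|<R$ as a simple eigenvalue. For $|\lambda|<R$, every eigenvalue of modulus greater than $C_2R^2$ is one of these.*

*Proof.* Let $g=(H_0(\lambda)-z)v$, where $\lambda$ is real, $|\lambda|+|z|\le CN^2$ and $\|v\|\le C\|g\|/N$. Then
$$
\|v\|_{H^1}^2\le C\big(\|g\|\|v\|+N^2\|v\|^2\big)\le C\|g\|^2 .
$$
By (6.1),
$$
\|\mathcal Jv\|\le CN^{-1/2}\|g\|. \tag{6.5}
$$

a) Take $c_1>0$ small compared with the gap constant. Then (6.5) applies to the resolvent of $H_0(\lambda)$ on the circle $|z-e_N(\lambda)|=c_1N$. For $0\le t\le1$, the Riesz projection of $H_0(\lambda)-t\mathcal J$ on this circle is defined and has constant rank one. This defines $E_N(\lambda)$ and proves its analyticity.

Write its eigenvector as $u=\theta u_N+v$ with $v\perp u_N$. Then $v$ is the image of $\mathcal Ju$ under the reduced resolvent of $H_0(\lambda)$ at $E_N(\lambda)$. Estimate (6.5) applies to this resolvent as well. With (6.3), it gives
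$$
\|\mathcal Jv\|\le CN^{-1/2}(|\theta|+\|\mathcal Jv\|).
$$
If $\theta=0$, then $\mathcal Jv=0$ and hence $u=0$. So we may take $\theta=1$, and $\|\mathcal Jv\|=O(N^{-1/2})$. Pairing the eigenvalue equation with $u_N$ gives (6.4).

b) Let $z$ be large and outside all discs $|z-e_N|<c_1N$. Its distance from the spectrum of $H_0(0)$ is at least $c|z|^{1/2}$. By (6.5), for $|\lambda|<R$,
$$
\big\|(\lambda x-\mathcal J)(H_0(0)-z)^{-1}\big\|\le C\big(R|z|^{-1/2}+|z|^{-1/4}\big).
$$
This is less than $1/2$ when $|z|\ge C'R^2$, and such $z$ are then not eigenvalues. The Riesz projection argument shows that each disc with $N\ge C_1R$ contains exactly one eigenvalue, which is simple. The remaining discs lie in $|z|\le C_2R^2$. ∎

Consider the spectral curve
$$
\Sigma=\{(\lambda,E)\in\mathbb C^2:E\text{ is an eigenvalue of }H(\lambda)\}.
$$
Locally, it is the zero set of the characteristic polynomial of a finite holomorphic matrix. It is thus an analytic set of pure dimension one; see [2] for the basic properties of such sets. Let $\Gamma$ be the irreducible component containing the complex graph of $\mathcal E$ near $\lambda=0$. By the identity theorem, $\Gamma$ contains the graph of $\mathcal E$ over all of $\mathbb R$.

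**Lemma 6.3.** *The curve $\Gamma$ contains $(0,E_N(0))$ for infinitely many $N$.*

*Proof.* Suppose not. For $N\ge C_1R$, the graph of $E_N$ over $|\lambda|<R$ is a connected smooth open subset of $\Sigma$. It is therefore contained in $\Gamma$ or disjoint from $\Gamma$. For all $N$ beyond a fixed index, it must be disjoint. Lemma 6.2 b) then gives
$$
|E|\le C(1+|\lambda|)^2\qquad\text{on }\Gamma .
$$

Consequently, the projection of $\Gamma$ onto the $\lambda$-plane is a proper branched covering of finite degree. The elementary symmetric functions of its sheets are entire and grow polynomially, so they are polynomials. Thus $\Gamma$ is an algebraic curve.

For large positive $\lambda$, the function $\mathcal E$ is then a convergent Puiseux series in some root $\lambda^{1/j}$. By Lemma 6.1, its leading term is $c\lambda^{2/3}$ with $c>0$. Replace $\lambda^{1/j}$ by $e^{2\pi i/j}\lambda^{1/j}$. We obtain another branch of $\Gamma$, that is, an eigenvalue of $H(\lambda)$, asymptotic to
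$$
c\,e^{4\pi i/3}\lambda^{2/3}.
$$
Its real part tends to $-\infty$, contradicting Lemma 6.1. ∎

We shall use one more elementary fact.

**(M)** If a finite signed measure $\mu$ on $[0,1]$ satisfies $\int(1-sx)^{1/2}\mu(dx)=0$ for all small $s$, then $\mu=0$. The same holds with exponent $-1/2$.

Indeed, no coefficient of either binomial series vanishes, so all moments of $\mu$ are zero.

Now assume that the two models have the same cumulant rates. By analyticity, $\mathcal E=\tilde{\mathcal E}$.

*Step 1: common high eigenvalues.* The analytic set $\Gamma\cap\tilde\Sigma$ has dimension one. Since $\Gamma$ is irreducible, $\Gamma\subset\tilde\Sigma$. Near a simple eigenvalue, each spectral curve is a single graph. Lemmas 6.2 b) and 6.3 therefore provide infinitely many $N$, each with an index $\tilde N\asymp N$, such that $E_N=\tilde E_{\tilde N}$ near $0$. By analyticity,
$$
E_N(\lambda)=\tilde E_{\tilde N}(\lambda)\qquad\text{for real }|\lambda|\le\tfrac14\min(e_N,\tilde e_{\tilde N}). \tag{6.6}
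$$
Also, $e_N-\tilde e_{\tilde N}=O(1)$ by (6.4). All limits below are taken along these $N$.

*Step 2: the volatility.* For $|s|\le1/8$, set
$$
k=\frac{\pi N}{A(s)},\qquad\lambda=sk^2 .
$$
Since $A(s)^2\ge\frac78\ell^2$, this $\lambda$ lies in the range (6.6) for large $N$. We have $\Phi(k^2,\lambda)=\pi N$, so (6.3) gives $e_N(\lambda)=k^2+O(1)$. By (6.4) and (6.6), also $\tilde e_{\tilde N}(\lambda)=k^2+O(1)$. Formula (6.3) for the second model now reads $k\tilde A(s)=\pi\tilde N+O(1/N)$, that is,
$$
\frac{\tilde A(s)}{A(s)}=\frac{\tilde N}N+O(N^{-2}). \tag{6.7}
$$
Hence $\tilde A/A$ is constant, and (M) shows that $\tilde a/a$ is constant. Lemma 6.1 gives $a(0)=\tilde a(0)$. Therefore $a=\tilde a$, and (6.7) forces $\tilde N=N$ for large $N$.

The two models now share $\ell$, $x(y)$ and $p_s$. Keep $\lambda=sk^2$, and apply (6.2) with $q_*=q+k^2-e_N(\lambda)$. Uniformly in $s$ and $y$,
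$$
u_N(y)=h_s(y)\cos(\pi N\psi_s(y))+o(1), \tag{6.8}
$$
where
$$
\psi_s(y)=\frac1{A(s)}\int_0^yp_s,\qquad h_s(y)^2=\frac{2}{p_s(y)\int_0^\ell p_s^{-1}} .
$$
The same formula holds for $\tilde u_N$.

*Step 3: the jumps average out.* We claim that, for every bounded measurable $\chi$,
$$
\int_{-1/8}^{1/8}\chi(s)\,\langle\mathcal Ju_N,u_N\rangle\,ds\to0. \tag{6.9}
$$
The operator $\mathcal J$ has a bounded kernel $\mathcal J(y,dy')$. For $0<y<\ell$, this kernel has no atom at $y'=y$, because $\xi>0$ and $\nu(\{0\})=0$. By (6.8) and dominated convergence, it suffices to prove that
$$
\int_{-1/8}^{1/8}\chi(s)h_s(y)h_s(y')\,e^{i\pi N(\psi_s(y)\pm\psi_s(y'))}\,ds\to0 \tag{6.10}
$$
for $0<y<\ell$ and $y'\in[0,\ell]\setminus\{y\}$.

The phase $\psi_s(y)\pm\psi_s(y')$ is analytic in $s$. If it were equal to a constant $c$, we would have
$$
\int_0^\ell\big(\mathbb 1_{[0,y]}\pm\mathbb 1_{[0,y']}-c\big)\,p_s=0\qquad\text{for all small }s .
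$$
By (M), the step function in parentheses would vanish almost everywhere. This is impossible, since it jumps at the interior point $y$.

A nonconstant analytic function maps Lebesgue measure to an absolutely continuous measure. The Riemann–Lebesgue lemma now gives (6.10). The same argument proves (6.9) for the second model.

*Step 4: the drift and the intensity.* By (6.4), (6.6) and (6.9), the difference $e_N(\lambda)-\tilde e_N(\lambda)$ tends weakly to zero as a function of $s$. On the other hand, the two forms have the same domain $H^1$, and
$$
\big(e_N(\lambda)-\tilde e_N(\lambda)\big)\langle u_N,\tilde u_N\rangle=(\mathfrak h_\lambda-\tilde{\mathfrak h}_\lambda)(u_N,\tilde u_N).
$$
By (6.8), $\langle u_N,\tilde u_N\rangle\to1$ uniformly in $s$. By (6.8) and the Riemann–Lebesgue lemma, the right-hand side converges boundedly to $\int h_s^2\,d\mu$, where
$$
\mu=\tfrac12(q-\tilde q)\,dy+(\beta-\tilde\beta)(0)\,\delta_0-(\beta-\tilde\beta)(\ell)\,\delta_\ell .
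$$
This limit is continuous in $s$, so it vanishes identically. Thus $\int(1-sx(y))^{-1/2}\mu(dy)=0$ for $|s|\le1/8$, and (M) gives $\mu=0$.

It follows that $H_0(0)=\tilde H_0(0)$, including the boundary conditions. The lowest eigenvalues agree, so $\rho=\tilde\rho$. The ground states, normalized to equal $1$ at $0$, also agree, so $w=\tilde w$. Hence $\beta=\tilde\beta$ and $b=\tilde b$. ∎

### 6.4. Proof of Theorem 4.1

We may assume that $\tau$ exceeds a constant depending on $M$. Otherwise $\varepsilon_n$ is bounded below and the inequality is trivial.

The variables $Y_j/\tau$ lie in $[0,1]$. By the Markov property and Proposition 2.1 b), the covariance of any of their powers at lag $l\ge1$ is at most $Ce^{-\gamma(l-1)\tau}$ in modulus. Each empirical moment therefore has mean absolute error at most $Cm^{-1/2}$.

The $r$-th cumulant is a sum over the partitions $\mathcal P$ of $\{1,\dots,r\}$. Each term is a product of $|\mathcal P|$ moments, with coefficient $\pm(|\mathcal P|-1)!$. Since $\sum_{\mathcal P}|\mathcal P|!\le r^r$, we obtain from (3.1)
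$$
\mathbb E|\hat\kappa_r-\kappa_r|\le C\,r!\,\lambda_0^{-r}\tau^{-1}+C\,r^r\tau^{r-1}m^{-1/2}.
$$
For $r\le r_n$, we have $\tau^{r-1}m^{-1/2}\le\tau^{-1}$. The terms with $r>r_n$ contribute at most $Ce^{-r_n}$ to $d$. Hence $\mathbb E\,d(\hat\kappa,\kappa(\vartheta))\le C_M\varepsilon_n^2$. By Markov's inequality, $d(\hat\kappa,\kappa(\vartheta))\le\varepsilon_n$ with probability at least $1-C_M\varepsilon_n$.

On this event, the infimum of the penalized contrast is at most $(M+1)\varepsilon_n$. Therefore
$$
\hat M\le M+2,\qquad d(\kappa(\hat\vartheta),\kappa(\vartheta))\le(M+3)\varepsilon_n .
$$
Define $\eta_M(\varepsilon)$ as the supremum of $\|b-\tilde b\|_\infty+\|\sigma-\tilde\sigma\|_\infty$ over pairs in $\Theta_{M+2}$ with $d(\kappa(\vartheta),\kappa(\tilde\vartheta))\le(M+3)\varepsilon$. If $\eta_M(\varepsilon)$ did not tend to zero, Proposition 2.1 c) would produce two parameters with the same cumulant rates and different $(b,\sigma)$. This contradicts Theorem 3.1.

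Finally, $\log(n\Delta)\le\tau\le\Delta+\log(n\Delta)$. Under (1.2), it follows that $\tau\to\infty$ and $\log\tau=o(\log(n\Delta))$. Thus $r_n\to\infty$ and $\varepsilon_n\to0$. ∎

### 6.5. Proof of Theorem 5.1

*Step 1: matching coefficients.* Let $N=(K+2)^2$. Fix a nonzero smooth function $\varphi$, supported in $(0,1)$, with $\|\varphi\|_\infty,\|\varphi'\|_\infty\le1$. For $v\in\mathbb R^N$ with $\max_j|v_j|=1$, put
$$
b_v(x)=b_0(x)+\frac1N\sum_{j=1}^Nv_j\,\varphi(Nx-j+1).
$$
The corresponding parameters belong to $\Theta_{M+1}$.

Associate with $v$ the Taylor coefficients of $\Lambda$ of orders $1,\dots,K$, and those of $G$ of total order at most $K$. These are fewer than $N$ real numbers, and they are continuous in $v$ by Proposition 2.1 c). By the Borsuk–Ulam theorem [15], they agree at some antipodal pair $v,-v$. Take $b=b_v$ and $\tilde b=b_{-v}$. Then $\|b-\tilde b\|_\infty=2\|\varphi\|_\infty/N$.

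*Step 2: changing the model one window at a time.* Let
$$
g(\lambda)=\pi(\Pi_\lambda1)=G(\lambda,0)=G(0,\lambda).
$$
Then $|g-1|\le1/4$ on $|\lambda|\le\lambda_0$. The functions $1/g$ and $1/\tilde g$ have the same Taylor polynomial $p_K$ of degree $K$, and $p_K(0)=1$. By Cauchy's inequalities,
$$
|p_K(\lambda)|\le C\quad(|\lambda|\le\lambda_0/2),\qquad|p_K(i\omega)|\le(2+|\omega|)^{CK}\quad(\omega\in\mathbb R).
$$

Define
$$
S_\omega=T^\Delta_{i\omega},\qquad
B_\omega=p_K(i\omega)\,T_{i\omega}^{\Delta/2}\,\tilde\Pi_0\,\tilde T^{\Delta/2}_{i\omega},\qquad
D(\omega,\omega')=S_\omega B_{\omega'}-B_\omega\tilde S_{\omega'} .
$$
The operator $B_\omega$ switches models in the middle of a window, and the factor $p_K$ compensates for the switch. For $0\le j\le n+1$, put
$$
F_j=\pi\big(S_{\omega_0}\cdots S_{\omega_{j-1}}B_{\omega_j}\tilde S_{\omega_{j+1}}\cdots\tilde S_{\omega_{n+1}}1\big).
$$
We have $B_0=\tilde\Pi_0$. At $\omega_0=\omega_{n+1}=0$, the functions $F_{n+1}$ and $F_0$ are therefore the characteristic functions of the $n$ increments of $X$ under $\vartheta$ and $\tilde\vartheta$, respectively. Moreover,
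$$
F_{j+1}-F_j=\pi\big(S_{\omega_0}\cdots S_{\omega_{j-1}}D(\omega_j,\omega_{j+1})\tilde S_{\omega_{j+2}}\cdots\tilde S_{\omega_{n+1}}1\big).
$$

Let $I=\iint\|D(\omega,\omega')\|\,d\omega\,d\omega'$, which we show below to be finite. Since $0\le X_\Delta\le\Delta$ and $p_K$ is a polynomial, $D$ is the Fourier transform of an operator-valued distribution supported in $[0,\Delta]^2$. By Fourier inversion, this distribution is a continuous function with norm at most $I$.

A bounded operator on $C[0,1]$ is given by a kernel whose total variation is at most the operator norm. The factors $S$ and $\tilde S$ are Fourier transforms of Markov kernels. Hence $F_{j+1}-F_j$ is the Fourier transform of a measure of total variation at most $\Delta^2I$. Summing over $j$ and taking marginals gives
$$
\big\|\mathbb P^{n,\Delta}_\vartheta-\mathbb P^{n,\Delta}_{\tilde\vartheta}\big\|_{TV}\le(n+1)\Delta^2I. \tag{6.11}
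$$

*Step 3: the bound on $I$.* Put $\omega_*=\lambda_0/2$. For $|\omega|\le\omega_*$, the operators $S_\omega,\tilde S_\omega,B_\omega$ are uniformly bounded. For $|\omega|>\omega_*$ and $\Delta\ge CK$ with $C$ large, Lemma 2.2 bounds their norms by $(2+|\omega|)^{-c\Delta}$. The region outside $[-\omega_*,\omega_*]^2$ thus contributes at most $Ce^{-c\Delta}$ to $I$.

Inside this square, write $\lambda=i\omega$, $\lambda'=i\omega'$ and $r=\max(|\omega|,|\omega'|)$. Since the projections have rank one,
$$
\Pi_\lambda\Pi_{\lambda'}1=\frac{G(\lambda,\lambda')}{g(\lambda)}\,\Pi_\lambda1,\qquad
\tilde\pi\tilde\Pi_\lambda\tilde\Pi_{\lambda'}=\frac{\tilde G(\lambda,\lambda')}{\tilde g(\lambda')}\,\tilde\pi\tilde\Pi_{\lambda'} .
$$
Proposition 2.1 b) now yields
$$
D(\omega,\omega')=\big(\alpha_1e^{\Delta z_1}-\alpha_2e^{\Delta z_2}\big)\,\Pi_\lambda\tilde\Pi_0\tilde\Pi_{\lambda'}+O(e^{-\gamma\Delta/2}),
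$$
where
$$
\begin{aligned}
\alpha_1&=\frac{G(\lambda,\lambda')\,p_K(\lambda')}{g(\lambda)},&z_1&=\Lambda(\lambda)+\tfrac12(\Lambda+\tilde\Lambda)(\lambda'),\\
\alpha_2&=\frac{p_K(\lambda)\,\tilde G(\lambda,\lambda')}{\tilde g(\lambda')},&z_2&=\tfrac12(\Lambda+\tilde\Lambda)(\lambda)+\tilde\Lambda(\lambda').
\end{aligned}
$$

These four functions are holomorphic and uniformly bounded on the bidisc of radius $\omega_*$. By Step 1, both $\alpha_1$ and $\alpha_2$ agree up to order $K$ with $G(\lambda,\lambda')/(g(\lambda)g(\lambda'))$. Likewise, $z_1$ and $z_2$ agree up to order $K$. The Schwarz lemma gives
$$
|\alpha_1-\alpha_2|+|z_1-z_2|\le(Cr)^K .
$$
By Proposition 2.1 d), $\operatorname{Re}z_1$ and $\operatorname{Re}z_2$ are at most $-cr^2$. Hence
$$
\|D(\omega,\omega')\|\le C\Delta(Cr)^Ke^{-c\Delta r^2}+Ce^{-\gamma\Delta/2}.
$$
Maximizing over $r$, we obtain
$$
I\le C\Delta(CK/\Delta)^{K/2}+Ce^{-c\Delta}.
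$$
For every $K$, we have $(CK/\Delta)^{K/2}\ge e^{-\Delta/(2eC)}$. After enlarging $C$, the last term is therefore absorbed, and (6.11) proves the theorem. ∎

### 6.6. Proof of Theorem 5.2

Theorem 4.1 shows that iii) implies ii), and ii) clearly implies i). It remains to show that i) fails whenever (1.2) does.

Suppose first that $n\Delta_n\le T$ along a subsequence. Take two parameters with $\nu=0$, the same $\sigma$ and different drifts. Their invariant laws are equivalent. By Girsanov's theorem, so are their path laws on $[0,T]$. A consistent estimator would provide events, depending only on the path on $[0,T]$, whose probabilities tend to $0$ under one law and to $1$ under the other. This contradicts equivalence.

Suppose next that $\Delta_n\ge n^\epsilon$ along a subsequence, for some $\epsilon>0$. Apply Theorem 5.1 with a fixed $K>6+2/\epsilon$. We obtain two fixed, distinct, continuous drifts for which the total variation distance between the laws of the data is $O(\Delta_n^{1/\epsilon+3-K/2})$. This tends to zero along the subsequence, so no estimator is consistent at both parameters. ∎
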